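# A Nyquist Theorem for Graphon Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Along a convergent sequence of graphs, the graph Fourier transform (GFT) of a bandlimited signal tends to its graphon Fourier transform (WFT). For time signals more is true: above the Nyquist rate, the discrete and continuous transforms are *equal*. This paper asks whether graphons have such a rate, and determines it. It is shown that: (i) every band of dimension $k$ of every graphon can be sampled at $(1/2+o(1))k^2$ points so that, after weighting the nodes and moving each sampled edge weight by at most a fixed $\delta>0$, the GFT equals the WFT and every filter commutes with sampling; (ii) $k(k+1)/2$ points are necessary for a dense set of graphons, so the worst-case rate at bandwidth $c$ is $(1+o(1))/(32c^4)$; (iii) $\delta$ cannot be zero, since for some graphons no finite graph with nonnegative weights has these properties. No smoothness or eigengap is assumed.

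## I. Introduction

Graphon signal processing (WSP) replaces a family of large graphs by their common limit. Its basic result, due to Ruiz, Chamon and Ribeiro [1], is that the GFT converges to the WFT when the limit signal is bandlimited and the graphon has simple eigenvalues. They compare this with the relation between the discrete Fourier transform and the Fourier series. Later work handles repeated eigenvalues through spectral projections [2] and bounds the error of transferring filters [3], [4].

Yet, in the classical half of that comparison, bandlimited signals need no limit. A trigonometric polynomial with $k$ coefficients is represented exactly by $k$ samples. Its discrete Fourier transform is its Fourier series, and digital filtering reproduces analog filtering without error. This suggests a question that, to our knowledge, has not been asked: *can a graphon be sampled so that graph signal processing (GSP) is equal to WSP on a whole band, and how many nodes does this take?*

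Existing results address parts of the question. Graphon sampling theory finds sets of nodes that determine a bandlimited signal [5]–[7], but does not make the Fourier analysis of the sampled graph exact. On finite graphs, Chen et al. [8] give a $k\times k$ shift that acts correctly on the samples. It is in general neither symmetric nor close to the original edge weights. Exact quadrature preserves energy on a $k$-dimensional space with about $k^2/2$ points, and this count is optimal [9], but it involves no graph. The sparsifiers of [10] keep eigenpairs exactly while retaining all vertices, and [11] studies step-function realizations of extremal eigenvalues. What is missing is a small graph that both resembles the graphon and reproduces its band.

We make three contributions: (i) we construct such a graph for every graphon, with the same number of nodes, to first order, as energy preservation alone requires (Thm. 1); (ii) we show that this number cannot be lowered (Thm. 2) and deduce the Nyquist rate $1/(32c^4)$ (Cor. 2); (iii) we exhibit a graphon for which exactness forces negative edge weights at every finite size (Thm. 3).

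Sec. II fixes definitions and Sec. III introduces alias-free graphs. The results are in Sec. IV and examples in Sec. V. The longer proofs are in the appendices. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C$ for absolute constants that may change from line to line.

## II. Graphs and Graphons

### A. Graphons and bandlimited signals

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, which we take to be defined at every point. Its shift operator is $(T_WX)(u)=\int W(u,v)X(v)\,dv$, and the eigenvalues of $T_W$ are its frequencies. An eigenfunction with eigenvalue $\lambda\ne0$ is evaluated at points through $\varphi=T_W\varphi/\lambda$. In particular, it is bounded.

Fix a bandwidth $c>0$. The *$c$-band* is the span of the eigenfunctions with $|\lambda|\ge c$, and its elements are the $c$-bandlimited signals. Let $k$ be its dimension. We collect an orthonormal eigenbasis in a vector $\varphi=(\varphi_1,\dots,\varphi_k)^{\mathsf T}$ and the frequencies in a diagonal matrix $\Lambda$. The WFT of a bandlimited signal is $\hat X=\int X\varphi$, so that $X=\hat X^{\mathsf T}\varphi$.

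The largest frequency $\lambda_1$ satisfies $\int W^2\le\int W\le\lambda_1$. The squares of the other frequencies therefore sum to at most $\lambda_1-\lambda_1^2\le1/4$, and

$$k\le 1+\frac1{4c^2}.\tag{1}$$

### B. Graphs

A graph on $n$ nodes is a pair $(\nu,S)$ of node masses $\nu_i>0$ summing to one and a real symmetric matrix $S$ of edge weights. Loops are allowed. Signals have inner product $\sum_i\nu_ix_iy_i$, and the shift is

$$(Tx)_i=\sum_jS_{ij}\nu_jx_j .$$

This operator is self-adjoint, and the GFT expands a signal in an orthonormal eigenbasis of it. Equal masses give the normalization $S/n$ used in [1]. Unequal masses are needed even for block models (Sec. V).

## III. Alias-Free Graphs

Place the nodes at points $u_1,\dots,u_n\in[0,1]$ and write $f_i=\varphi(u_i)\in\mathbb R^k$.

**Definition 1 (Alias-free graph).** The graph $(\nu,S)$ is *alias-free* for $(W,c)$ if

$$\sum_i\nu_if_if_i^{\mathsf T}=I,\tag{2}$$

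$$\sum_jS_{ij}\nu_jf_j=\Lambda f_i\quad\text{for all } i.\tag{3}$$

It is *$\delta$-faithful* if $|S_{ij}-W(u_i,u_j)|\le\delta$ for all $i,j$.

Equations (2) and (3) say that, on the band, sampling preserves energy and commutes with the shift. They do not depend on the choice of eigenbasis.

**Proposition 1 (GFT $=$ WFT).** *Let the graph be alias-free, let $X$ be $c$-bandlimited, and put $x_i=X(u_i)$. The sampled eigenfunctions are orthonormal eigenvectors of $T$ with frequencies $\Lambda$. In any eigenbasis containing them, the GFT of $x$ is $\hat X$ padded with zeros. Moreover, for every frequency response $h$,*

$$[h(T)x]_i=(h(T_W)X)(u_i)\quad\text{for all } i.$$

*Proof.* The first claim restates (2) and (3). The second follows from $x_i=\hat X^{\mathsf T}f_i$. Both sides of the last identity equal $\hat X^{\mathsf T}h(\Lambda)f_i$. ∎

Thus even discontinuous filters transfer with zero error, and repeated eigenvalues cause no difficulty.

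**Remark 1 (Unconstrained weights).** If any real $S$ is acceptable, the problem is classical. Carathéodory's theorem solves (2) with at most $k(k+1)/2+1$ nodes (cf. [9]), and $S_{ij}=f_i^{\mathsf T}\Lambda f_j$ then solves (3). This truncated kernel need not be close to $W$, nor take values in $[0,1]$. The difficulty lies in faithfulness. System (3) has $nk\approx k^3/2$ equations, far more than the masses can absorb, and the equations depend on which nodes are selected.

## IV. GSP Equals WSP

We first show that faithfulness costs no extra nodes to first order (Sec. IV-A). We then prove a matching lower bound (Sec. IV-B) and show that the tolerance $\delta$ is needed (Sec. IV-C). Table I summarizes the results.

### A. Exact sampling

**Theorem 1 (Sampling theorem).** *Let $W$ be a graphon whose $c$-band has dimension $k\ge1$, and let $0<\delta\le1$. There is a $\delta$-faithful alias-free graph with*

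$$n\le\frac{k(k+1)}2+C\,\frac{k^{7/4}}{\delta^2}\log^2\frac{2k}\delta\tag{4}$$

*nodes. The nodes can be chosen outside any given null set. If $\delta\le W\le1-\delta$, all edge weights lie in $[0,1]$.*

The bound depends on $W$ and $c$ only through $k$. The proof builds a large alias-free graph and then removes nodes. Both stages use the following repair of (3).

**Lemma 1 (Symmetric correction).** *Let $q_i\ge0$ and $z_i,y_i\in\mathbb R^k$. Suppose that $G=\sum_iq_iz_iz_i^{\mathsf T}$ is invertible and that $\sum_iq_iz_iy_i^{\mathsf T}$ is symmetric. Given a symmetric $S$, put*

$$r_i=\sum_jq_jS_{ij}z_j-y_i,\qquad M=\sum_iq_iz_ir_i^{\mathsf T},\qquad\tilde z_i=G^{-1}z_i .$$

*Then*

$$S'_{ij}=S_{ij}-r_i^{\mathsf T}\tilde z_j-r_j^{\mathsf T}\tilde z_i+\tilde z_i^{\mathsf T}M\tilde z_j\tag{5}$$

*is symmetric and satisfies $\sum_jq_jS'_{ij}z_j=y_i$ for all $i$.*

**Lemma 2 (Large alias-free graphs).** *Fix $W$, $c$ and $\delta>0$, and draw $N$ points independently and uniformly. With probability tending to one as $N\to\infty$, they carry a $\delta$-faithful alias-free graph. Its only frequencies of magnitude at least $c$ are those in $\Lambda$.*

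*Proof of Lemmas 1 and 2.* See Appendix A.

The main step reduces the number of nodes while keeping (2) and (3) exact. From here on, $d=k(k+1)/2+2$.

**Proposition 2 (Thinning).** *Let $(\mu,S^0)$ be a graph on $N>d$ nodes with $|S^0_{ij}|\le2$, satisfying (2) and (3) for some vectors $f_i\in\mathbb R^k$ and diagonal $\Lambda$. Let $0<\varepsilon\le1/2$ and $L=\log 2N$. Then some subset of at most*

$$d+C\left(\frac{Lk^{3/4}\sqrt N}{\varepsilon}+\frac{L^2k}{\varepsilon^2}\right)\tag{6}$$

*nodes carries a graph $(\nu,S)$ that satisfies (2) and (3), with $|S_{ij}-S^0_{ij}|\le\varepsilon$.*

*Proof.* See Appendix B.

*Proof of Thm. 1.* Start from a $(\delta/2)$-faithful graph given by Lemma 2. Its nodes almost surely avoid the given null set. Put

$$\ell=\log\frac{2k}{\delta},\qquad e_*=C_2k^{7/4}\delta^{-2}\ell^2,\qquad F(e)=\frac{\sqrt{d+e}}{e}\,\log\big(2(d+e)\big).$$

While the current graph has $N=d+e$ nodes with $e>e_*$, apply Prop. 2 with $\varepsilon=C_1k^{3/4}F(e)$. The two terms in parentheses in (6) are at most $e/C_1$ and $e/C_1^2$. For a large absolute constant $C_1$, each round therefore at least halves $e$.

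For $t\ge1$ we have $F(te_*)\le F(e_*)(1+\log t)/\sqrt t$. Each dyadic range of $t$ contains at most one round, so the values of $\varepsilon$ sum to at most $CC_1k^{3/4}F(e_*)$. Since $d\le4k^2$,

$$k^{3/4}\frac{\sqrt{d+e_*}}{e_*}\le\frac{2k^{7/4}}{e_*}+\frac{k^{3/4}}{\sqrt{e_*}}\le\frac{C\delta}{\sqrt{C_2}\,\ell},\qquad \log\big(2(d+e_*)\big)\le C(1+\log C_2)\,\ell .$$

A large absolute constant $C_2$ thus makes the sum at most $\delta/2$. In particular, every $\varepsilon$ is at most $1/2$ and the weights stay in $[-1,2]$, so each use of Prop. 2 is valid. The final graph is $\delta$-faithful and has at most $d+e_*$ nodes. ∎

The same iteration can start from a finite graph, which gives an exact form of graph coarsening.

**Corollary 1 (Finite graphs).** *Take a graph of any size with weights in $[0,1]$, any $k$ orthonormal eigenvectors, and $0<\delta\le1$. Some induced subgraph whose size obeys (4) has the following property. After its nodes are reweighted and each edge weight is changed by at most $\delta$, the restricted vectors are orthonormal eigenvectors with the original frequencies.*

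### B. The Nyquist rate

The leading term of (4) cannot be lowered, even without faithfulness. The dimension count behind this is known for quadrature [9]. We show that it applies to graphons arbitrarily near a given one.

**Theorem 2 (Necessity).** *Let $W$ be bounded away from $0$ and $1$, with a $c$-band of dimension $k\ge1$. Arbitrarily close to $W$ in $L^\infty$ there is a graphon $W'$, with the same frequencies in its $c$-band, for which every alias-free graph has at least $k(k+1)/2$ nodes.*

*Proof.* Let $d_0=k(k+1)/2$. Partition $[0,1]$ into $N\ge d_0$ cells of measures $\mu_a>0$ on which $\varphi$ oscillates by at most $\eta$. Points of null cells can be made twins of a point in another cell, which changes $W$ only on a null set.

Choose $z_a\in\mathbb R^k$ within $\eta$ of a value of $\varphi$ on cell $a$, and put $\Gamma=\sum_a\mu_az_az_a^{\mathsf T}$. For a set $J$ of $d_0-1$ cells, consider the determinant of $\Gamma$ and the $z_az_a^{\mathsf T}$, $a\in J$, in the $d_0$-dimensional space of symmetric matrices. It is a nonzero polynomial in the $z_a$. Indeed, take the outer products on $J$ and on one more cell to be a basis, and the other vectors to be zero. We may therefore choose the $z_a$ so that $\Gamma$ lies in the span of no $d_0-1$ of their outer products.

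Let $\varphi'=\Gamma^{-1/2}z_a$ on cell $a$. Its entries are orthonormal. Let $\Pi'$ be the projection onto their span, and let $W'$ be the kernel of

$$(I-\Pi')T_W(I-\Pi')+\sum_{b=1}^k\Lambda_{bb}\,\varphi'_b\otimes\varphi'_b .$$

Then $T_{W'}\varphi'=\Lambda\varphi'$ at every point. As $\eta\to0$, we have $\varphi'\to\varphi$ and $W'\to W$ uniformly. For small $\eta$, the kernel $W'$ is thus a graphon, and the first summand has norm less than $c$. Its band is then spanned by $\varphi'$. Condition (2) for $W'$ writes $\Gamma$ as a combination of at most $n$ of the outer products, so $n\ge d_0$. ∎

Let $n^*(c,\delta)$ be the least $n$ such that every graphon has a $\delta$-faithful alias-free graph at bandwidth $c$ with at most $n$ nodes.

**Corollary 2 (Nyquist rate).** *As $c\to0$, uniformly for $c^{1/5}\le\delta\le1$,*

$$n^*(c,\delta)=\frac{1+o(1)}{32\,c^4}.$$

*Proof.* The upper bound follows from (1) and (4), where the second term is $O(c^{-3.9}\log^2(1/c))$.

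For the lower bound, let $p$ be the largest prime below $1/(4c^2)$ with $p\equiv1\pmod4$. The prime number theorem for progressions gives $p=(1-o(1))/(4c^2)$. On $p$ equal intervals, define $W=\frac12+c\sqrt p\,\chi(a-b)$, where $a,b$ index the intervals and $\chi$ is the Legendre symbol. The symmetric matrix $[\chi(a-b)]$ annihilates constants, and its other eigenvalues are $\pm\sqrt p$. Hence $W$ takes values in $(0,1)$ and has the frequency $1/2$ and $p-1$ frequencies equal to $\pm c$. Apply Thm. 2 with $k=p$. ∎

### C. Nonnegative edge weights

Where $W$ vanishes, Thm. 1 may produce slightly negative weights. No increase in the number of nodes can remove them in general.

**Theorem 3 (No finite rate with nonnegative weights).** *There are a graphon $W$ and $c_0>0$ such that, for every $c\le c_0$, no finite graph with nonnegative edge weights is alias-free for $(W,c)$.*

*Proof.* See Appendix C.

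In particular, Thm. 1 fails for $\delta=0$. Among graphs with weights in $[0,1]$, convergence in the sense of [1] cannot always be upgraded to equality.

**Table I.** Worst-case number of nodes for a band of dimension $k$.

| Edge weights | Nodes | Result |
|---|---|---|
| Arbitrary | $k(k+1)/2+O(1)$ | Remark 1, Thm. 2 |
| Within a fixed $\delta>0$ of $W$ | $(1/2+o(1))k^2$ | Thms. 1 and 2 |
| Nonnegative | May be infinite | Thm. 3 |

**Remark 2 (The other frequencies).** An alias-free graph has $n-k$ further frequencies, on which sampled bandlimited signals have no energy. The large graphs of Lemma 2 keep these below $c$ in magnitude. We do not prove that thinning does so. If coefficients are indexed by the rank of their frequency, as in [1], the equality provided by Thm. 1 holds up to reindexing. We also do not claim that the exponent $7/4$ is optimal.

## V. Examples

### A. Two communities

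Let $W$ equal $0.8$ within two blocks of sizes $a$ and $1-a$, and $0.2$ between them. For small $c$, the band consists of the signals that are constant on each block. One node per block, with masses $a$ and $1-a$, gives an alias-free graph with $\delta=0$. The indicator of the first block has energy $a$. If $a$ is irrational, no graph with equal masses satisfies (2).

### B. The circle

Let $W(u,v)=w(u-v)$ with $w$ even and periodic, and suppose that the band consists of the trigonometric polynomials of degree at most $B$. Then $k=2B+1$. Products of two such polynomials span only $2k-1$ dimensions, and $k$ equally spaced nodes of equal mass integrate them exactly. With the weights of Remark 1, the GFT becomes the real discrete Fourier transform, and the classical linear rate is recovered. By Thm. 2, if $w$ is bounded away from $0$ and $1$, an arbitrarily small perturbation of $W$ makes the rate quadratic.

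## VI. Conclusions

Bandlimited graphon signal processing can be carried out exactly on a finite sampled graph, provided that the nodes are weighted and the edge weights are slightly adjusted. The number of nodes required is quadratic in the dimension of the band, and is asymptotic to $1/(32c^4)$ in the worst case. The adjustment can be made arbitrarily small but not zero. Two questions remain open: which graphons admit alias-free graphs with nonnegative weights, and whether the unused frequencies can be kept out of the band at the same rate.

## Appendix A: Proof of Lemmas 1 and 2

*Proof of Lemma 1.* The matrix $M=\sum_{i,j}q_iq_jS_{ij}z_iz_j^{\mathsf T}-\sum_iq_iz_iy_i^{\mathsf T}$ is symmetric, and hence so is $S'$. Multiply (5) by $q_jz_j$ and sum over $j$. Since $\sum_jq_jz_j\tilde z_j^{\mathsf T}=I$, the four terms give

$$(y_i+r_i)-r_i-M\tilde z_i+M\tilde z_i=y_i .$$

∎

*Proof of Lemma 2.* Let $g$ be a vector of bounded functions forming an orthonormal basis of the span of $1$ and the products $\varphi_a\varphi_b$. Almost surely,

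$$\Gamma_N=\frac1N\sum_ig(u_i)g(u_i)^{\mathsf T}\to I,\qquad e_N=\int g-\frac1N\sum_ig(u_i)\to0 .$$

Use the least-squares masses $\nu_i=\big(1+g(u_i)^{\mathsf T}\Gamma_N^{-1}e_N\big)/N$. They satisfy $\max_i|N\nu_i-1|\to0$ and $\sum_i\nu_ig(u_i)=\int g$. Off a null set, $1$ and the $\varphi_a\varphi_b$ are linear combinations of the entries of $g$. So, almost surely for large $N$, the masses are positive, sum to one and satisfy (2).

Given $u_i$, the vectors $W(u_i,u_j)f_j$ with $j\ne i$ are independent and bounded, with mean $\Lambda f_i$. Hoeffding's inequality and a union bound give

$$\max_i\Big|\sum_j\nu_jW(u_i,u_j)f_j-\Lambda f_i\Big|\to0$$

in probability. Apply Lemma 1 with $q=\nu$, $z_i=f_i$, $y_i=\Lambda f_i$ and $S_{ij}=W(u_i,u_j)$. Here $G=I$ and the $f_i$ are bounded, so the correction tends to zero uniformly. This gives (3) and faithfulness.

Finally, the sampled weighted graphs converge to $W$, and each ordered eigenvalue of $[W(u_i,u_j)]/N$ converges to that of $T_W$ [12, Ch. 11]. The matrix $[\sqrt{\nu_i\nu_j}\,S'_{ij}]$ differs from this one by $o(1)$ in norm. The frequencies of $W$ outside the band have magnitude at most some $c'<c$. So, with probability tending to one, exactly $k$ graph frequencies exceed $(c+c')/2$ in magnitude. By Prop. 1, they are those in $\Lambda$. ∎

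## Appendix B: Proof of Proposition 2

We minimize entropy plus a penalty over all exact graphs, and show that a minimizer has few nodes. Step 1 is a variant of Lewis's change of density [13]. Moving randomly inside a subspace of linear constraints, guided by a potential, is an idea from discrepancy theory [14], [15]. The matrix exponential is handled as in [16]. The additional difficulty here is that (3) is bilinear in masses and edge weights. It is resolved by the matrix $B$ in Step 3.

**Step 1: Change of density.** The vectors $p_j=\mu_jf_j$ span $\mathbb R^k$ by (2). Put $\Gamma(m)=\sum_jp_jp_j^{\mathsf T}/m_j$, and minimize

$$\log\det\Gamma(m)+k\sum_jm_j\quad\text{over } m_j\ge1/N .$$

A minimizer exists because the first term decreases at most logarithmically in $\max_j m_j$. At the minimizer, set $A=\Gamma(m)^{-1/2}$ and $z_j=Ap_j/m_j$. Then $\sum_jm_jz_jz_j^{\mathsf T}=I$.

The derivative in $m_j$ is $k-|z_j|^2$. It is nonnegative, and it vanishes when $m_j>1/N$. Since $\sum_jm_j|z_j|^2=k$, the $m_j$ that exceed $1/N$ sum to at most one. Therefore

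$$|z_j|^2\le k,\qquad\sum_jm_j\le2,\qquad\sum_jz_jz_j^{\mathsf T}\preceq NI.\tag{7}$$

For $q\in[0,\infty)^N$, put $\nu_j=q_j\mu_j/m_j$, so that $q_jz_j=A\nu_jf_j$. Let $\mathcal Q$ be the compact set of $q$ such that (2) holds, $\sum_j\nu_j=1$ and $\sum_jq_j=\sum_jm_j$. These are $d$ linear equations. With $y_i=A\Lambda f_i$,

$$\sum_iq_iz_iy_i^{\mathsf T}=A\Lambda A^{\mathsf T}\quad\text{for all }q\in\mathcal Q.\tag{8}$$

Let $\mathcal V$ be the closed set of pairs $(q,S)$ with $q\in\mathcal Q$, $S$ a symmetric $N\times N$ matrix, and $\sum_jq_jS_{ij}z_j=y_i$ for all $i$. It contains $(m,S^0)$. Any point of $\mathcal V$, restricted to the support of $q$, gives a graph satisfying (2) and (3).

**Step 2: The potential.** Put $G=\sum_jq_jz_jz_j^{\mathsf T}$. Let $Z(q,S)$ be the block diagonal matrix with scalar blocks $\pm(S_{ij}-S^0_{ij})$ and matrix blocks $\pm(G-I)$. Its size is at most $4N^2$. With $\theta=4L/\varepsilon$, define

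$$\Psi(q,S)=H(q)+\log\operatorname{tr}e^{\theta Z(q,S)},\qquad H(q)=-\sum_jq_j\log q_j .$$

This function is continuous and coercive in $S$, so it has a minimizer $(q,S)$ on $\mathcal V$. By (7), $H$ varies by at most $2L$ on $\mathcal Q$. Also $Z(m,S^0)=0$, so $\Psi(m,S^0)\le H(m)+2L$. Comparing the two points gives $\theta\|Z\|\le4L$ at the minimizer. Hence

$$|S_{ij}-S^0_{ij}|\le\varepsilon,\qquad|S_{ij}|\le3,\qquad\tfrac12I\preceq G\preceq\tfrac32I .$$

It remains to bound the size $n$ of the support of $q$. Put $\tilde z_a=G^{-1}z_a$ and $\Pi_{ai}=\tilde z_a^{\mathsf T}z_i$. By (7),

$$|\tilde z_a|^2\le4k,\qquad\sum_iq_i\Pi_{ai}^2\le2k,\qquad\sum_i\Pi_{ai}^2\le4kN.\tag{9}$$

**Step 3: A random curve in $\mathcal V$.** Consider the vectors $w$ that vanish off the support of $q$ and for which $(\sqrt{q_j}\,w_j)_j$ solves the $d$ homogeneous equations of $\mathcal Q$. Let $P$ be the orthogonal projection onto this subspace, so that $\operatorname{tr}P\ge n-d$. For a vector $\gamma$ of independent uniform signs, put $\Delta_j=\sqrt{q_j}\,(P\gamma)_j$. Then $q+\eta\Delta\in\mathcal Q$ for small $|\eta|$, and

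$$\mathbb E\Delta=0,\qquad\mathbb E\Delta_i\Delta_j=\sqrt{q_iq_j}\,P_{ij}.$$

Since $P\preceq I$, any vectors $v_j$ satisfy $\mathbb E|\sum_j\Delta_jv_j|^2\le\sum_jq_j|v_j|^2$. Define

$$R_i=\sum_j\Delta_jS_{ij}z_j,\qquad\dot G=\sum_j\Delta_jz_jz_j^{\mathsf T}.$$

The last inequality, with (7) and (9), gives

$$\mathbb E(R_a^{\mathsf T}\tilde z_b)^2\le18k,\qquad\mathbb E|R_a|^2\le14k,\qquad\mathbb E\dot G^2\preceq kG\preceq2kI.\tag{10}$$

Let $\tau=k^{1/4}\sqrt N$. Call a pair $(i,j)$ in the support *weak* if $|P_{ij}|\le\tau\sqrt{q_iq_j}$, and *strong* otherwise. Define the deterministic symmetric matrix

$$B_{ij}=-\frac{P_{ij}S_{ij}}{\sqrt{q_iq_j}}\quad\text{on weak pairs},\qquad B_{ij}=0\quad\text{elsewhere}.$$

Then $|B_{ij}|\le3\tau$. Let $S(\eta)$ be the result of applying Lemma 1 to $S+\eta^2B$ with weights $q+\eta\Delta$. The lemma applies by (8), so $(q+\eta\Delta,S(\eta))\in\mathcal V$ for small $|\eta|$.

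**Step 4: Expansion of the curve.** The sign vector takes finitely many values, so all remainders below are uniform. The residuals in Lemma 1 are

$$r_i=\eta R_i+\eta^2\beta_i+O(\eta^3),\qquad\beta_i=\sum_jq_jB_{ij}z_j .$$

The term of order $\eta$ in $M$ is $\sum_iq_iz_iR_i^{\mathsf T}=\sum_j\Delta_jy_jz_j^{\mathsf T}$, which vanishes by (8). So $M=\eta^2M_2+O(\eta^3)$, where

$$M_2=\sum_{i,j}(\Delta_i\Delta_jS_{ij}+q_iq_jB_{ij})\,z_iz_j^{\mathsf T}.$$

The dual vectors become $\tilde z_a-\eta G^{-1}\dot G\tilde z_a+O(\eta^2)$. Substituting in (5) gives $S(\eta)=S+\eta S^{(1)}+\eta^2S^{(2)}+O(\eta^3)$, with

$$S^{(1)}_{ab}=-R_a^{\mathsf T}\tilde z_b-R_b^{\mathsf T}\tilde z_a,$$

$$S^{(2)}_{ab}=B_{ab}-\beta_a^{\mathsf T}\tilde z_b-\beta_b^{\mathsf T}\tilde z_a+R_a^{\mathsf T}G^{-1}\dot G\tilde z_b+R_b^{\mathsf T}G^{-1}\dot G\tilde z_a+\tilde z_a^{\mathsf T}M_2\tilde z_b .$$

By (10), $S^{(1)}_{ab}$ has mean zero and second moment at most $72k$. By Cauchy–Schwarz, (7), (9) and (10),

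$$|\beta_a^{\mathsf T}\tilde z_b|\le3\tau\sum_jq_j|\Pi_{bj}|\le6\tau\sqrt k,\qquad\mathbb E|R_a^{\mathsf T}G^{-1}\dot G\tilde z_b|\le22k^{3/2}.$$

In $\mathbb EM_2$, the weak pairs cancel by the choice of $B$. On strong pairs, $\sqrt{q_iq_j}<|P_{ij}|/\tau$. Using $\sum_jP_{ij}^2\le1$ and (9),

$$|\tilde z_a^{\mathsf T}(\mathbb EM_2)\tilde z_b|\le\frac3\tau\sum_{i,j}P_{ij}^2|\Pi_{ai}||\Pi_{bj}|\le\frac3{2\tau}\sum_i(\Pi_{ai}^2+\Pi_{bi}^2)\le\frac{12kN}\tau .$$

Since $N>k^2/2$, these bounds combine to give

$$|\mathbb ES^{(2)}_{ab}|\le Ck^{3/4}\sqrt N.\tag{11}$$

**Step 5: Second-order optimality.** Along the curve, $Z$ changes by $Y=\eta Z_1+\eta^2Z_2+O(\eta^3)$. By (10), (11) and the bound on $S^{(1)}$,

$$\mathbb EZ_1=0,\qquad\|\mathbb EZ_1^2\|\le72k,\qquad\|\mathbb EZ_2\|\le Ck^{3/4}\sqrt N .$$

The Golden–Thompson inequality gives $\operatorname{tr}e^{\theta(Z+Y)}\le\operatorname{tr}(e^{\theta Z}e^{\theta Y})$. Expanding $e^{\theta Y}$ and applying Jensen's inequality,

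$$\mathbb E\log\operatorname{tr}e^{\theta(Z+Y)}\le\log\operatorname{tr}e^{\theta Z}+\eta^2\big(C\theta k^{3/4}\sqrt N+36\theta^2k\big)+O(\eta^3).$$

For the entropy,

$$\mathbb EH(q+\eta\Delta)=H(q)-\frac{\eta^2}2\sum_{j:\,q_j>0}\frac{\mathbb E\Delta_j^2}{q_j}+O(\eta^3)=H(q)-\frac{\eta^2}2\operatorname{tr}P+O(\eta^3).$$

The potential cannot decrease from its minimum. Letting $\eta\to0$ yields

$$n-d\le\operatorname{tr}P\le C\theta k^{3/4}\sqrt N+72\theta^2k,$$

which is (6). ∎

## Appendix C: Proof of Theorem 3

We build a graphon that contains an infinite path, and whose band contains polynomials in the position along that path.

**The path.** Split $\Omega=[0,1/2)$ into intervals $\Omega_l$ of length $2^{-l-1}$, $l\ge1$, and let $\Omega'=[1/2,1]$. Let $\xi=2^{-l}$ on $\Omega_l$ and $\xi=0$ on $\Omega'$. Let $K=1$ on $\Omega_l\times\Omega_{l'}$ when $|l-l'|=1$, and $K=0$ elsewhere. Put

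$$E_0=\operatorname{span}\{1_\Omega,\xi,\xi^2,\xi^3,\xi^4\},$$

and let $e$ be a vector whose entries form an orthonormal basis of $E_0$.

**Making $E_0$ bandlimited.** We use a finite-rank version of Halmos's dilation [17]. Since $\|T_K\|\le1/2$, the operator $Q=I-T_K^2$ is positive definite. The matrices

$$\Gamma_{ab}=\langle e_a,Qe_b\rangle,\qquad\Gamma'_{ab}=\langle Qe_a,T_Ke_b\rangle$$

are symmetric, and $\Gamma$ is positive definite. Let $h$ be a vector of five orthonormal step functions supported on $\Omega'$, each of mean zero. Put $g=\Gamma^{-1/2}Qe$, and define the bounded symmetric kernel

$$U(u,v)=K(u,v)+g(u)^{\mathsf T}h(v)+h(u)^{\mathsf T}g(v)-h(u)^{\mathsf T}\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}h(v).$$

Direct computation gives

$$T_Ue=T_Ke+\Gamma^{1/2}h,\qquad T_UT_Ke=T_K^2e+\Gamma'\Gamma^{-1/2}h,\qquad T_Uh=g-\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}h .$$

Hence $T_U^2e=T_K^2e+Qe=e$. So $T_U$ is invertible on the finite-dimensional invariant space $E_1=E_0+T_UE_0$. Also $1_{\Omega'}\perp E_1$ and $T_U1_{\Omega'}=0$.

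For small $\varepsilon>0$,

$$W(u,v)=\varepsilon U(u,v)+\tfrac12\big(1-1_\Omega(u)1_\Omega(v)\big)$$

is a graphon, equal to $\varepsilon K$ on $\Omega\times\Omega$. The second summand has range in $\operatorname{span}\{1_\Omega,1_{\Omega'}\}$. Therefore $E=E_1\oplus\operatorname{span}\{1_{\Omega'}\}$ is invariant under $T_W$.

The determinant of $T_W$ on $E$ is a polynomial in $\varepsilon$ with leading coefficient $\frac14\det(T_U|_{E_1})\ne0$. Fix a small $\varepsilon$ that is not a root, and let $c_0$ be the smallest magnitude of an eigenvalue on $E$. For $c\le c_0$, the $c$-band contains $E_0$. All these functions are constant on the cells of one countable partition into sets of positive measure, so the identities above hold at every point.

**No finite graph.** Suppose that $(\nu,S)$ is alias-free and $S\ge0$. By (2) and (3), bandlimited signals $X,Y$ satisfy

$$\sum_{i,j}\nu_i\nu_jS_{ij}X(u_i)Y(u_j)=\langle X,T_WY\rangle.\tag{12}$$

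The kernel

$$F(u,v)=1_\Omega(u)1_\Omega(v)\,\big(\xi(u)-2\xi(v)\big)^2\big(2\xi(u)-\xi(v)\big)^2$$

is nonnegative, belongs to $E_0\otimes E_0$, and vanishes wherever $W>0$. By (12),

$$\sum_{i,j}\nu_i\nu_jS_{ij}F(u_i,u_j)=\iint WF=0 .$$

Every term on the left is nonnegative. So nodes in $\Omega_l$ and $\Omega_{l'}$ can be joined only if $|l-l'|=1$.

Some node lies in $\Omega$, because sampling preserves the energy of $1_\Omega$. Let $l$ be the largest index such that $\Omega_l$ contains a node $u_i$. All neighbors of this node lie in $\Omega_{l-1}\cup\Omega'$, where $\Omega_0$ is empty. The bandlimited signal $X=2^{1-l}1_\Omega-\xi$ vanishes on that set, so the graph shift of its samples is zero at node $i$. But

$$(T_WX)(u_i)=\varepsilon\,|\Omega_{l+1}|\,\big(2^{1-l}-2^{-l-1}\big)>0,$$

which contradicts (3). ∎
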